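# Lagrangean conditions and the Cantor property of dual cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craven proved a Fritz John condition for a quasimin under cone constraints in Banach spaces, assuming that the dual of one constraint cone has a weak\* compact convex base. It is shown that the base may be replaced by a weaker property: every decreasing sequence of nonzero weak\* closed convex subcones of the dual cone has a nonzero intersection. The constraints must then satisfy a uniformity condition. This is automatic in Craven's case, and it also holds for strictly differentiable constraints on a convex set. The intersection property is necessary, even for linear programmes with an additional cone constraint on the variable. It is strictly weaker than sequential normal compactness, although the two agree in separable spaces. The Banach lattices whose positive cone qualifies are characterized. For the Orlicz space of an N-function on $\mathbb N$, $[0,1]$ or $\mathbb R^m$, the criterion is that the lower Matuszewska–Orlicz index is infinite.

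## 1. Introduction

Theorem 1 of Craven [6] gives a Fritz John condition for a vector objective $f$, subject to constraints $-g(x)\in S$ and $-h(x)\in T$. The second constraint is assumed locally solvable, with a closed cone of linearized multipliers. The dual cone $S^*$ is assumed *representable*, that is, to have a weak\* compact convex base. An example in $\ell^2$ shows there that $S$ needs some restriction, but does not show which one. In a Banach space, representability is in fact equivalent to $\operatorname{int}S\ne\emptyset$ (Lemma 3 below).

Later multiplier rules admit cones without interior, under stronger assumptions on the functions. Compactly epi-Lipschitzian sets were introduced in [5] and used for multiplier rules in [9]; the closed convex ones are those with finite codimension and nonempty relative interior [4]. More general still is *sequential normal compactness* [13], which for a cone means that no sequence of unit vectors in $S^*$ is weak\* null. This is the weakest sufficient hypothesis on the cone alone that I know in the literature. Other results restrict $g'(a)$ and $S$ together [12], [14], [17], or weaken differentiability while asking the cone to have an interior [2]; these are complementary to the question treated here.

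This paper finds the exact hypothesis on $S$. Say that $S^*$ has the *Cantor property* if every decreasing sequence of nonzero weak\* closed convex subcones of $S^*$ has a nonzero intersection. Craven's conclusion holds under this property, provided that the constraints satisfy a uniformity condition called *correctability* (Theorem 1). Correctability is automatic when $S$ has an interior, so Craven's theorem is included. It also holds when $g$ is strictly differentiable and the second constraint defines a convex set. If the Cantor property fails, then some linear programme has no nonzero multipliers (Theorem 2). If $S$ has no interior, correctability cannot be omitted (Theorem 3).

The positive cones of Banach lattices are classified in Theorem 4, and those of Orlicz spaces in Theorem 5. The latter yields cones which satisfy the Fritz John rule and are not sequentially normally compact. This gain occurs only in nonseparable spaces. The cone $L^p_+$, $1<p<\infty$, remains inadmissible as $S$, although it may serve as $T$.

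An example shows the mechanism. Let $Y$ consist of the null sequences whose decreasing rearrangement, in modulus, is $O(1/\log(n+1))$, and let $S$ be its positive cone. The coordinate functionals $e_n'$ tend weak\* to zero. So a limit of normalized approximate multipliers may vanish, and the usual argument breaks down. However, the combinations
$$\frac{\log k}{k}\sum_{k\le n<2k}e_n'$$
are bounded, and their values at $y=(1/\log(n+1))$ tend to $1$. They therefore have a nonzero weak\* cluster point. It follows from Theorem 5 that every sequence of unit vectors in this $S^*$ can be treated in such a way. As with constraints in $L^\infty$, the multiplier obtained may be a singular functional.

## 2. Preliminary results

All spaces are real Banach spaces. The dual of $Y$ is $Y'$, and $B$ denotes the closed unit ball of whichever space is concerned. For a convex cone $S\subset Y$, write $S^*=\{v\in Y':v(S)\subset\mathbb R_+\}$.

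For a sequence $(v_n)$ of unit vectors in $Y'$, let $H_k$ be the set of finite sums $\sum_{n\ge k}c_nv_n$ with all $c_n\ge0$, and put
$$\omega_k(y)=\sup\{|w(y)|:w\in H_k,\ \|w\|\le1\}.$$
The sequence is called *evanescent* if $\omega_k(y)\to0$ for every $y\in Y$. Equivalently, every bounded sequence with $w_k\in H_k$ is weak\* null. An evanescent sequence is weak\* null, and its subsequences are evanescent.

The first lemma is a form of the basic sequence selection of Johnson and Rosenthal [8].

**LEMMA 1.** *Every weak\* null sequence of unit vectors in $Y'$ has a subsequence $(v_n)$ with the following property. If the sums $\sigma_m=\sum_{n\le m}c_nv_n$, with real $c_n$, are bounded and converge weak\* to $v$, then $\|\sigma_m\|\le4\|v\|$ and $|c_m|\le8\|v\|$ for all $m$.*

**Proof.** Choose the subsequence and finite sets $F_m\subset B$ alternately, so that $\|\sigma\|\le2\max_{y\in F_m}|\sigma(y)|$ on the span of $v_1,\dots,v_m$, and $|v_n(y)|\le2^{-n-3}$ for $y\in F_m$ and $n>m$. Let $M=\sup_m\|\sigma_m\|$. Then $|c_n|\le2M$, so $\|\sigma_m\|\le2(\|v\|+2M/8)$. Hence $M\le4\|v\|$. ∎

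The next lemma is a one-sided analogue of the descriptions of separable quotients by monotone sequences of subspaces [15].

**LEMMA 2.** *For a closed convex cone $S\subset Y$, the following are equivalent:*

*(a) $S^*$ has the Cantor property;*

*(b) $S^*$ contains no evanescent sequence;*

*(c) if $C\subset Y$ is closed and convex, $C+S\subset C$, and $0\in C\setminus\operatorname{int}C$, then $v(C)\subset\mathbb R_+$ for some nonzero $v\in Y'$.*

*If they fail, there are unit vectors $v_n\in S^*$ for which $E=\{y:v_n(y)\ge0\text{ for all large }n\}$ is dense in $Y$.*

**Proof.** (a) ⇒ (b). Suppose that $(v_n)\subset S^*$ is evanescent, and pass to a subsequence given by Lemma 1. Consider a series $\sum c_nv_n$ with $c_n\ge0$ and partial sums $\sigma_m$ bounded by $M$. For $m>l$ we have $|\sigma_m(y)-\sigma_l(y)|\le2M\omega_{l+1}(y)$. So the series converges weak\* to some $v$, and Lemma 1 gives
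$$|v(y)-\sigma_l(y)|\le8\|v\|\,\omega_{l+1}(y)\qquad(l\ge0). \tag{1}$$
Let $K_k$ be the set of sums of such series with $c_n=0$ for $n<k$. The $K_k$ form a decreasing sequence of nonzero convex subcones of $S^*$. By (1) with $l=k-1$, their intersection is $\{0\}$.

It remains to show that $K_k$ is weak\* closed. Let a net $(v^i)$ in $K_k\cap B$ converge weak\* to $v$. The coefficients of $v^i$ lie in $[0,8]$, so along a subnet they converge to numbers $c_n\ge 0$. The partial sums of $\sum c_nv_n$ have norm at most $4$, so this series has a sum $\bar v\in K_k$. Estimate (1) is uniform in $i$, whence $v^i(y)\to\bar v(y)$ along the subnet, for each $y$. Thus $v=\bar v\in K_k$. The Krein–Šmulian theorem now shows that $K_k$ is weak\* closed, contrary to (a).

(b) ⇒ (c). Separate $C$ from points outside it which tend to zero. This gives unit vectors $v_n$ with $v_n\ge-2^{-n}$ on $C$. Since $S\subset C$, each $v_n\in S^*$. If $(v_n)$ is not weak\* null, it has a nonzero weak\* cluster point, and this is nonnegative on $C$. Otherwise pass to a subsequence given by Lemma 1. By (b), some sequence $w_k\in H_k\cap B$ is not weak\* null. The coefficients of $w_k$ are at most $8$, so $w_k\ge-2^{4-k}$ on $C$. A nonzero weak\* cluster point of $(w_k)$ is then nonnegative on $C$.

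(c) ⇒ (a). Suppose that cones $K_n$ violate the Cantor property, and choose unit vectors $v_n\in K_n$. By the bipolar theorem, $K_n$ is the dual cone of $S_n=\{y:v(y)\ge0\text{ for all }v\in K_n\}$. The convex cone $\bigcup S_n$ therefore has dual cone $\bigcap K_n=\{0\}$, and is dense. It lies in $E$, which proves the last assertion of the lemma.

Now set
$$C=\{y:v_n(y)\ge-1/n\text{ for all }n\}. \tag{2}$$
This set satisfies the hypotheses in (c). Each point of $E$ has a positive multiple in $C$, so only the zero functional is nonnegative on $C$. Thus (c) fails. ∎

**LEMMA 3.** *Let $S\subset Y$ be a closed convex cone.*

*(i) $S^*$ is representable if and only if $\operatorname{int}S\ne\emptyset$. In that case $S$ is sequentially normally compact.*

*(ii) If $S$ is sequentially normally compact, then $S^*$ has the Cantor property. The converse holds when $Y$ is separable.*

*(iii) If $S_1^*$ and $S_2^*$ have the Cantor property, so does $(S_1\times S_2)^*$.*

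**Proof.** (i) A weak\* compact convex base is norm bounded. Since it omits zero, separation gives $e\in Y$ with $b(e)\ge1$ for every $b$ in the base. Hence $e\in\operatorname{int}S$. The converse is [6, Lemma 3]. If $e+\delta B\subset S$, then $v(e)\ge\delta\|v\|$ on $S^*$, which gives the last assertion.

(ii) The first statement follows from Lemma 2(b). For the second, let $(y_j)$ be dense in $Y$, and let unit vectors $v_n\in S^*$ tend weak\* to zero. After passing to a subsequence, $|v_n(y_j)|\le1/n$ for $j\le n$. Every $y_j$ then has a positive multiple in the set (2), so Lemma 2(c) fails.

(iii) Give $Y_1'\times Y_2'$ the sum norm, and suppose that $v_n=(v_n^1,v_n^2)$ is evanescent in $S_1^*\times S_2^*$. If $\|w^2\|\ge\delta\|w\|$ on some $H_k$, with $\delta>0$, then a tail of $(v_n^2)$ is evanescent after normalization. This is impossible. So there are unit vectors $w_k\in H_k$ with $\|w_k^2\|\le2^{-k}$. They form an evanescent sequence; pass to a subsequence given by Lemma 1. Every nonnegative combination $w$ of the $w_k$ with $k\ge5$ then has $\|w^2\|\le\frac12\|w\|$, and hence $\|w^1\|\ge\frac12\|w\|$. The same argument now produces an evanescent sequence in $S_1^*$, a contradiction. ∎

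Let $X_0\subset X$ be open and $a\in X_0$. A map $g:X_0\to Y$ is *Hadamard differentiable* at $a$, with derivative $g'(a)\in L(X,Y)$, if $g(x_\alpha)=g(a)+\alpha g'(a)d+o(\alpha)$ whenever $x_\alpha=a+\alpha d+o(\alpha)$ as $\alpha\downarrow0$. This implies continuity at $a$. The map is *strictly differentiable* at $a$ if
$$g(x')-g(x)-g'(a)(x'-x)=o(\|x'-x\|)\quad\text{as }x,x'\to a.$$
Continuously Fréchet differentiable maps are strictly differentiable.

Let $P\subset W$ be a convex cone with nonempty interior. As in [6], a feasible point $a$ is a *quasimin* of $f:X_0\to W$ if, for some $\theta(x)=o(\|x-a\|)$,
$$f(x)-f(a)-\theta(x)\notin-\operatorname{int}P$$
for all feasible $x$ near $a$. Local minima are included.

Let $T\subset Z$ be a closed convex cone, and let $h:X_0\to Z$ be Hadamard differentiable at $a$, with $-h(a)\in T$. Put
$$Q=\{x\in X_0:-h(x)\in T\},\qquad L=\{d\in X:h(a)+h'(a)d\in-T\},$$
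$$N=\{(wh'(a),wh(a)):w\in T^*\}\subset X'\times\mathbb R,$$
and let $\Gamma$ be the closed cone generated by $L$. The system $-h(x)\in T$ is *locally solvable* at $a$ if $\operatorname{dist}(a+\alpha d,Q)=o(\alpha)$ for each $d\in L$ of sufficiently small norm. For the rest of this section, assume that it is locally solvable and that $N$ is weak\* closed. The following facts are essentially contained in [6].

**LEMMA 4.** *For each $d\in\Gamma$, $\operatorname{dist}(a+\alpha d,Q)=o(\alpha)$. Each $\varphi\in\Gamma^*$ equals $-wh'(a)$ for some $w\in T^*$ with $wh(a)=0$.*

**Proof.** The directions $d$ with $\operatorname{dist}(a+\alpha d,Q)=o(\alpha)$ form a closed cone. Since $L$ is convex and contains $0$, the first statement follows.

Suppose that $h'(a)d+\beta h(a)\in-T$. The inclusion persists when $\beta$ is increased, so $d\in\Gamma$ and $\varphi d\ge0$. As $T$ is closed, these pairs $(d,\beta)$ are exactly those at which all members of $N$ are nonpositive. The bipolar theorem gives $(-\varphi,0)\in N$. ∎

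Let $g:X_0\to Y$ be Hadamard differentiable at $a$, with $-g(a)\in S$, and write $A=g'(a)$. The pair $(g,h)$ is called *correctable* at $a$ if there are a vector $e\in S$ and a bounded convex set $D$, containing $0$ and generating the closed cone $\Gamma$, with the following property.

**(U)** For each $\varepsilon>0$ there is a neighbourhood $U$ of $a$ such that, whenever $x\in Q\cap U$ and $d\in D$, there are arbitrarily small $\alpha>0$ and corresponding $x'\in Q$ with
$$\|x'-x\|\le\alpha,\qquad g(x)+\alpha(Ad+e)-g(x')\in S+\varepsilon\alpha B.$$

This adapts the uniform tangent sets of Krastanov and Ribarska (see [3]). The added vector $e$ is what allows merely Hadamard differentiable data to be covered when $S$ has an interior.

**LEMMA 5.** *The pair $(g,h)$ is correctable at $a$ in each of these cases:*

*(i) $\operatorname{int}S\ne\emptyset$;*

*(ii) $g$ is strictly differentiable at $a$, and $Q$ is convex near $a$;*

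*(iii) $g$ and $h$ are strictly differentiable at $a$, and $\operatorname{dist}(x,Q)\le\kappa\operatorname{dist}(-h(x),T)$ for some $\kappa>0$ and all $x$ near $a$.*

**Proof.** In case (i), take $D=\Gamma\cap B$, choose $e$ with $e+\|A\|B\subset S$, and put $x'=x$.

In the other cases take $e=0$. By strict differentiability of $g$, it suffices to show the following. Given $\eta>0$, for $x\in Q$ near $a$, $d\in D$ and small $\alpha$, there is $x'\in Q$ with $\|x'-x\|\le\alpha$ and $\|x'-x-\alpha d\|\le\eta\alpha$.

In case (ii), choose $0<\delta\le\frac12$ so that $D=(Q-a)\cap\delta B$ is convex. By Lemma 4, the closed cone generated by $D$ contains $\Gamma$. Conversely, let $d\in D$ and $\varphi\in\Gamma^*$, and write $\varphi=-wh'(a)$ as in Lemma 4. Since $wh(a+\alpha d)\le0=wh(a)$, we have $\varphi d\ge0$. Hence $D\subset\Gamma$. The point $x'=(1-\alpha)x+\alpha(a+d)$ has the required properties.

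In case (iii), let $D=L\cap\frac12B$. Then
$$h(x+\alpha d)=(1-\alpha)h(x)+\alpha\big(h(a)+h'(a)d\big)+\alpha r,$$
where $r\to0$, uniformly in $d\in D$, as $x\to a$ and $\alpha\downarrow0$. The first two terms lie in $-T$. So $\operatorname{dist}(x+\alpha d,Q)\le\kappa\alpha\|r\|$, which supplies $x'$. ∎

The last lemma is a Lyusternik–Robinson estimate (compare [14] and [3]). Its proof uses Ekeland's principle [7] in this form: if $F\ge0$ is continuous on a complete metric space, with metric $\rho$, and $z_0$ and $\kappa>0$ are given, there is a point $z$ with $F(z)+\rho(z,z_0)/\kappa\le F(z_0)$ and $F(z')+\rho(z',z)/\kappa\ge F(z)$ for all $z'$.

**LEMMA 6.** *Let $g$ and $h$ be continuous near $a$, and let $(g,h)$ be correctable at $a$, with associated $D$ and $e$. Suppose that the closure of $g(a)+AD+S$ contains $\gamma B$, where $0<\gamma\le1$. If $(x_0,\tau_0,y_0)$ is close enough to $(a,0,0)$, with $x_0\in Q$ and $y_0-g(x_0)-\tau_0e\in S$, then there are $x\in Q$ and $\tau\in\mathbb R$ with*
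$$-g(x)-\tau e\in S,\qquad\|x-x_0\|+|\tau-\tau_0|\le(10/\gamma)\|y_0\|.$$

**Proof.** Put $\varepsilon=\gamma/8$ and $\kappa=10/\gamma$, and take $U$ from (U). Give $X\times\mathbb R\times Y$ the sum norm. Choose a closed ball about $(a,0,0)$ on which $x\in U\cap X_0$, the maps $g$ and $h$ are continuous, and
$$\|y-g(x)+g(a)-\tau e\|\le\varepsilon.$$
The points of this ball with $x\in Q$ and $y-g(x)-\tau e\in S$ form a complete metric space. Apply Ekeland's principle there to $F=\|y\|$, starting at $z_0=(x_0,\tau_0,y_0)$. The resulting point $z=(x,\tau,y)$ satisfies $\|z-z_0\|\le\kappa\|y_0\|$. It is therefore interior to the ball when $z_0$ is close enough to the centre. It suffices to show that $y=0$.

Suppose not, and put $b=\gamma y/\|y\|$ and $s_0=y-g(x)-\tau e\in S$. Since $-b\in\gamma B$, there are $d\in D$ and $s\in S$ with
$$-Ad=g(a)+s+b+r_1,\qquad\|r_1\|\le\varepsilon.$$
By (U), for some arbitrarily small $\alpha$ there are $x'\in Q$ and $s'\in S$ with $\|x'-x\|\le\alpha$ and
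$$g(x)+\alpha(Ad+e)-g(x')=s'+\alpha r_2,\qquad\|r_2\|\le\varepsilon.$$
The vector $r_3=s_0+g(a)$ also has norm at most $\varepsilon$. Set $\tau'=\tau-\alpha$ and $y'=y-\alpha(b+r_1+r_2+r_3)$. Substitution gives
$$y'-g(x')-\tau'e=(1-\alpha)s_0+\alpha s+s'\in S.$$
For small $\alpha$, the point $z'=(x',\tau',y')$ thus lies in the metric space. Also $\|z'-z\|\le4\alpha$ and $\|y'\|\le\|y\|-5\alpha\gamma/8$. Hence $\|y'\|+\|z'-z\|/\kappa<\|y\|$, contrary to the choice of $z$. ∎

## 3. Necessary conditions for a quasimin

**THEOREM 1.** *Let $X,Y,Z,W$ be real Banach spaces, and let $X_0\subset X$ be open. Let $P\subset W$ be a convex cone with nonempty interior. Let $S\subset Y$ and $T\subset Z$ be closed convex cones, where $S^*$ has the Cantor property. Let $f:X_0\to W$, $g:X_0\to Y$ and $h:X_0\to Z$ be Hadamard differentiable at $a$, with $g$ and $h$ continuous near $a$. Assume that $-h(x)\in T$ is locally solvable at $a$, that $N$ is weak\* closed, and that $(g,h)$ is correctable at $a$.*

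*If $a$ is a quasimin of $f$ subject to $-g(x)\in S$ and $-h(x)\in T$, then there are $u\in P^*$, $v\in S^*$ and $w\in T^*$, with $(u,v)\ne(0,0)$, such that*
$$uf'(a)+vg'(a)+wh'(a)=0,\qquad vg(a)=0,\qquad wh(a)=0. \tag{FJ}$$

**Proof.** By Lemma 4, it is enough to find a nonzero pair $(u,v)\in P^*\times S^*$ with
$$vg(a)=0,\qquad uf'(a)+vA\in\Gamma^*. \tag{3}$$
Take $D$ and $e$ from the definition of correctability, and let $C$ be the closure of $g(a)+AD+S$. This set is closed and convex, contains $0$, and satisfies $C+S\subset C$.

Suppose first that $0\notin\operatorname{int}C$. Lemma 2(c) gives a nonzero $v$ which is nonnegative on $C$. Then $v\in S^*$ and $vg(a)\ge0$, so $vg(a)=0$. Hence $vA$ is nonnegative on $D$, and therefore on $\Gamma$. Thus (3) holds with $u=0$.

Suppose now that $\gamma B\subset C$, with $0<\gamma\le1$. Given $y_0\in\gamma B$, choose successively $d_k\in D$ and $s_k\in S$ so that
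$$y_{k+1}=2\big(y_k-g(a)-Ad_k-s_k\big)\in\gamma B\qquad(k\ge0).$$
Then $d=\sum_{k\ge0}2^{-k}d_k$ lies in $\Gamma$, and $y_0-2g(a)-Ad\in S$ because $S$ is closed. By scaling, there is a constant $c$ such that every $y\in Y$ can be written as
$$y=\beta g(a)+Ad+s,\qquad\beta\ge0,\quad d\in\Gamma,\quad s\in S,\quad\|d\|\le c\|y\|. \tag{4}$$
Consider the convex cone
$$G=\{(f'(a)d+p,\ \beta g(a)+Ad+s):d\in\Gamma,\ \beta\ge0,\ p\in P,\ s\in S\},$$
and fix $p_0\in\operatorname{int}P$. By (4), the point $(p_0,0)$ is interior to $G$.

We claim that $(-p_0,-e)\notin G$. Otherwise there are $d\in\Gamma$, $\beta\ge0$ and $s\in S$ with
$$f'(a)d\in-\operatorname{int}P,\qquad\beta g(a)+Ad+s=-e.$$
Lemma 4 gives $x_\alpha=a+\alpha d+o(\alpha)$ in $Q$, and
$$-g(x_\alpha)-\alpha e=(1-\alpha\beta)(-g(a))+\alpha s+o(\alpha). \tag{5}$$
So $y_\alpha-g(x_\alpha)-\alpha e\in S$ for some $y_\alpha=o(\alpha)$. Lemma 6 supplies $x'_\alpha\in Q$ and $\tau_\alpha$ with
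$$x'_\alpha=a+\alpha d+o(\alpha),\qquad\tau_\alpha=\alpha+o(\alpha),\qquad-g(x'_\alpha)-\tau_\alpha e\in S.$$
For small $\alpha$ we have $\tau_\alpha\ge0$. Since $e\in S$, the point $x'_\alpha$ is feasible. But for any $\theta(x)=o(\|x-a\|)$,
$$\alpha^{-1}\big[f(x'_\alpha)-f(a)-\theta(x'_\alpha)\big]\to f'(a)d\in-\operatorname{int}P.$$
This contradicts the quasimin, and proves the claim.

Thus $G$ is a proper convex cone with an interior point, and some nonzero $(u,v)$ is nonnegative on $G$. Varying $p,s,\beta,d$ separately gives $u\in P^*$, $v\in S^*$, $vg(a)\ge0$ and $uf'(a)+vA\in\Gamma^*$. Since $-g(a)\in S$, (3) follows. ∎

**COROLLARY.** *Let $S^*$ have the Cantor property, let $\operatorname{int}P\ne\emptyset$, and let $T\subset X$ be any closed convex cone. Let $f$ be Hadamard differentiable and $g$ strictly differentiable at $a$. If $a$ is a quasimin of $f$ subject to $-g(x)\in S$ and $x\in T$, then (FJ) holds with $h(x)=-x$ and $(u,v)\ne(0,0)$.*

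**Proof.** Here $L=T-a$, so local solvability follows from convexity. The cone $N=\{-(w,w(a)):w\in T^*\}$ is weak\* closed. Apply Lemma 5(ii) and Theorem 1. ∎

**DISCUSSION.** If $S^*$ is representable, Lemmas 3 and 5(i) give both the Cantor property and correctability. So Theorem 1 contains [6, Theorem 1]. (Closedness of $T$ is not listed in that statement, but its proof uses it, through [6, Lemma 2].) Continuity near $a$ is not needed in this case, since one may take $e\in\operatorname{int}S$, and then (5) already makes $x_\alpha$ feasible. By Lemma 3(iii), finitely many constraints whose dual cones have the Cantor property may be combined in $g$.

## 4. Necessity of the hypotheses

**THEOREM 2.** *For a closed convex cone $S$ in a Banach space $Y$, the following are equivalent:*

*(a) $S^*$ has the Cantor property;*

*(b) (FJ) holds, with $(u,v)\ne(0,0)$, at every quasimin of every problem satisfying the other hypotheses of Theorem 1;*

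*(c) for every Banach space $X$, closed convex cone $T\subset X$, $f\in X'$ and $g\in L(X,Y)$, each minimizer of $f(x)$ subject to $-g(x)\in S$ and $x\in T$ satisfies (FJ), with $h(x)=-x$ and $(u,v,w)\ne0$.*

**Proof.** Theorem 1 gives (a) ⇒ (b), and the proof of the Corollary gives (b) ⇒ (c).

Suppose that (a) fails, and take $v_n$ and $E$ from Lemma 2. By Baire's theorem, some $z\in Y$ has $v_n(z)\ne0$ for all $n$. After a change of sign of $z$ and passage to a subsequence, $v_n(z)>0$ for all $n$. The set $E$ remains dense. Let $X=Y\times\mathbb R^2$, and define
$$T=\{(y,t,\sigma):v_n(y+tz)\le\sigma v_n(z)/n\text{ for all }n\},$$
$$f(y,t,\sigma)=-t,\qquad g(y,t,\sigma)=-y.$$
At a feasible point $v_n(y)\ge0$, so $t\le\sigma/n$ for all $n$, and hence $t\le0$. Thus $a=(0,0,1)$ is a minimizer.

If (FJ) holds at $a$, then $-ut-v(y)=w(y,t,\sigma)\ge0$ on $T$. Whenever $y+tz\in-E$, the point $(y,t,\sigma)$ belongs to $T$ for large $\sigma$. Such pairs $(y,t)$ are dense in $Y\times\mathbb R$. Hence $u=0$ and $v=0$, and then $w=0$. So (c) fails. ∎

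The next result shows that the hypotheses of [6] on $f,g,h$ cannot, by themselves, accommodate any cone without interior.

**THEOREM 3.** *Let $S\subset Y$ be a closed convex cone with empty interior. There is a problem with $f$ real and linear, $g$ linear, $h$ a continuous polynomial and $T$ a closed convex cone, which has a minimizer $a$ such that $-h(x)\in T$ is locally solvable at $a$, the cone $N$ is weak\* closed, and (FJ) forces $u=0$ and $v=0$.*

**Proof.** Let $X=Y\times Y'\times\mathbb R$, with points $x=(y,\eta,t)$, and let $Z=Y'\times\mathbb R^2$. Define
$$T=\{(\eta,\sigma,\zeta):\eta\in S^*,\ \|\eta\|\le\sigma,\ \zeta\ge0\},$$
$$f(x)=t,\qquad g(x)=-y,\qquad h(x)=(-\eta,\,-t^2,\,\eta(y)+t^4).$$
Then $Q$ is described by $\eta\in S^*$, $\|\eta\|\le t^2$ and $\eta(y)\le-t^4$. If also $y\in S$, then $t=0$. So $a=0$ is a minimizer.

We have $h(a)=0$ and $h'(a)x=(-\eta,0,0)$, so $L=Y\times\{0\}\times\mathbb R$. For each $\xi\in Y''$, the functional $(\xi,\|\xi\|,0)$ lies in $T^*$. Hence $N$ is the annihilator of $L\times\mathbb R$, and is weak\* closed.

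Let $d=(y,0,t)$ with $y\notin S$ and $t\ne0$. Choose a unit vector $\eta\in S^*$ with $\eta(y)<0$. Then $(\alpha y,\alpha^2t^2\eta,\alpha t)\in Q$ for small $\alpha>0$, so $\operatorname{dist}(\alpha d,Q)=o(\alpha)$. These directions are dense in $L$, because $S$ has empty interior. The same estimate therefore holds for all $d\in L$, which is local solvability.

Finally, the first equation in (FJ), restricted to $L$, reads $ut-v(y)=0$ for all $y$ and $t$. ∎

## 5. Positive cones of Banach lattices

For the positive cone of a Banach lattice, the Cantor property is necessary even when the second constraint is absent. It also has a structural description.

One standard result is needed [1, Section 4.1]. If every order bounded disjoint sequence in $Y'$ is norm null, then for each $v\in Y'_+$ and $\varepsilon>0$ there is $y_0\in Y_+$ such that
$$v\big((|y|-y_0)^+\big)\le\varepsilon\qquad(\|y\|\le1). \tag{6}$$

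**THEOREM 4.** *Let $S=Y_+$ be the positive cone of a Banach lattice. The following are equivalent:*

*(a) $S^*$ has the Cantor property;*

*(b) with $h$ and $T$ omitted, (FJ) holds with $(u,v)\ne(0,0)$ at every quasimin where $f$ is Hadamard differentiable and $g$ is strictly differentiable;*

*(c) the same holds for real linear $f$ and linear $g$;*

*(d) no disjoint sequence in $Y'_+$ is evanescent;*

*(e) every weak\* null sequence in $Y'_+$ is weakly null, and every disjoint sequence of unit vectors in $Y'_+$ has a normalized block sequence, with nonnegative coefficients, equivalent to the unit vector basis of $\ell^1$.*

**Proof.** The Corollary, with $T=X$, gives (a) ⇒ (b). Clearly (b) ⇒ (c).

(c) ⇒ (d). Let $(v_n)\subset Y'_+$ be disjoint and evanescent. If $w=\sum c_nv_n$ has coefficients of either sign, then $|w|=\sum|c_n|v_n$ has the same norm, and $|w(y)|\le|w|(|y|)$. So $\omega_k(y)\to0$ still holds when real coefficients are allowed. The proof of (a) ⇒ (b) in Lemma 2 can then be repeated with real coefficients. After passage to a subsequence, it gives decreasing weak\* closed subspaces $K_k\supset\{v_n:n\ge k\}$ with zero intersection. Their preannihilators have dense union. Hence
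$$E_0=\{y:v_n(y)=0\text{ for all large }n\}$$
is dense in $Y$.

Choose $z\in Y_+$ with $v_n(z)>0$ for all $n$. Let $X_1$ be the Banach space of those $y\in Y$ for which the norm
$$\|y\|+\sup_n n|v_n(y)|/v_n(z)$$
is finite. It contains $E_0$. On $X_1\times\mathbb R$, minimize $f(y,t)=-t$ with $g(y,t)=tz-y$. At a feasible point, $t\le v_n(y)/v_n(z)\to0$, so the origin is a minimizer. Condition (FJ) makes $v$ vanish on $X_1$. Thus $v=0$, and then $u=0$, contrary to (c).

(d) ⇒ (a). First, every order bounded disjoint sequence in $Y'$ is norm null. Otherwise there are disjoint unit vectors with $0\le v_n\le v_0$, so that $\sum_nv_n(|y|)\le v_0(|y|)$. The coefficients of an element of $H_k\cap B$ are at most $1$. Hence $\omega_k(y)\le\sum_{n\ge k}v_n(|y|)\to0$, contrary to (d). So (6) is available.

Suppose that $(v_n)\subset Y'_+$ is evanescent. For $v\in Y'_+$, (6) gives $\|v_n\wedge v\|\le v_n(y_0)+\varepsilon$, and therefore $\|v_n\wedge v\|\to0$. Pass to a subsequence with $\|v_n\wedge v_m\|\le4^{-n}$ for $m<n$, and put
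$$\bar v_n=\Big(v_n-\sum_{m\ne n}v_n\wedge v_m\Big)^+.$$
Since $\bar v_n\le(v_n-v_m)^+$ for $m\ne n$, these vectors are disjoint. Also $\|v_n-\bar v_n\|\le n4^{-n}\le2^{-n-1}$. A nonnegative combination of the $\bar v_n$, $n\ge k$, of norm at most $1$ has coefficients at most $2$. It therefore lies within $2^{1-k}$ of the corresponding element of $H_k$. So $(\bar v_n/\|\bar v_n\|)$ is evanescent, contrary to (d). Lemma 2 now gives (a).

(a) ⇒ (e). Suppose that some weak\* null sequence in $Y'_+$ is not weakly null. Then there are weak\* null unit vectors $v_n\in Y'_+$ and $\xi\in Y''$ with $\xi(v_n)\ge1$. The coefficients of an element of $H_k\cap B$ have sum at most $\|\xi\|$. Hence $\omega_k(y)\le\|\xi\|\sup_{n\ge k}|v_n(y)|\to0$, contrary to Lemma 2.

Next let $(v_n)$ be a disjoint sequence of unit vectors in $Y'_+$. It is not evanescent, so there are successive nonnegative blocks $w_j\in B$ and $y\in Y_+$ with $w_j(y)\ge1$. By disjointness,
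$$\Big\|\sum c_jw_j\Big\|=\Big\|\sum|c_j|w_j\Big\|\ge\sum|c_j|/\|y\|.$$
After normalization, these are the required blocks.

(e) ⇒ (d). The block sequence in (e) is not weakly null, so it is not weak\* null. ∎

**REMARK.** Sequential normal compactness of $Y_+$ is known in lattice theory as the dual positive Schur property. Wnuk [16] showed that it is equivalent to the first condition in (e) together with the positive Schur property of $Y'$. In Theorem 4 the latter is relaxed to the existence of $\ell^1$ blocks.

## 6. When does an Orlicz cone admit multipliers?

Let $\Phi$ be an N-function: it is convex on $[0,\infty)$ and positive on $(0,\infty)$, with $\Phi(0)=0$, and $\Phi(s)/s$ tends to $0$ at zero and to $\infty$ at infinity. Let $(\Omega,\mu)$ be $\mathbb N$ with counting measure, or $[0,1]$ or $\mathbb R^m$ with Lebesgue measure. In these three cases put, respectively,
$$I=(0,1],\qquad I=[1,\infty),\qquad I=(0,\infty).$$
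The Orlicz space $Y=L^\Phi(\Omega)$ consists of the measurable $y$ with $\int\Phi(|y|/c)\,d\mu<\infty$ for some $c>0$. It carries the Luxemburg norm.

Let $\Psi$ be the complementary N-function. We use three standard facts [10]: Young's inequality; the bounds $r\le\Phi^{-1}(r)\Psi^{-1}(r)\le2r$; and the estimate $\int\Psi(|z|)\,d\mu\le1$ when the functional $y\mapsto\int zy\,d\mu$ has norm at most $1$.

**THEOREM 5.** *The positive cone of $L^\Phi(\Omega)$ satisfies the equivalent conditions of Theorems 2 and 4 if and only if, for every $p>1$, there is $C_p$ such that*
$$\Phi(\sigma)/\Phi(s)\le C_p(\sigma/s)^p\qquad(\sigma\le s,\ \ \sigma,s\in I). \tag{7}$$
*When $\Omega$ is $\mathbb N$ or $\mathbb R^m$, this cone is never sequentially normally compact.*

Condition (7) says that the lower Matuszewska–Orlicz index of $\Phi$, on the range $I$, is infinite. The proof adapts the averaging of dilations by which Lindenstrauss and Tzafriri locate $\ell^q$ subspaces of Orlicz spaces [11, Section 4.a].

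**Proof.** *Sufficiency.* Assume (7). For $\Omega=\mathbb N$, let $\Phi_1=\Phi$ on $[0,1]$ and $\Phi_1=\infty$ beyond. For $\Omega=[0,1]$, let $\Phi_1=(\Phi-\Phi(1))^+$. For $\Omega=\mathbb R^m$, let $\Phi_1=\Phi$. In each case $\Phi_1$ defines the same space with an equivalent Luxemburg norm, which we now use. Moreover
$$\Phi_1(\lambda s)\le C_p\lambda^p\Phi_1(s)\qquad(s\ge0,\ 0<\lambda\le1).$$
Put $\varrho(y)=\int\Phi_1(|y|)\,d\mu$. Then $\varrho(y)\le1$ exactly when $\|y\|\le1$, and $\varrho(y)\ge\|y\|$ otherwise. For $v\in Y'_+$ define
$$R(v)=\sup\{v(y)-\varrho(y):y\in Y_+\}.$$
Then $\|v\|\le1+R(v)$, and $R(v)\le1$ if $\|v\|\le1$.

If $\|v\|=1$ and $0<t\le1$, then $R(tv)\ge t\lambda-C_p\lambda^p$ for every $\lambda\in(0,1]$. Take $\lambda=(t/2C_p)^{1/(p-1)}$. This shows that for every $q>1$ there is $c_q>0$, independent of $v$, with
$$R(tv)\ge c_qt^q\qquad(v\in Y'_+,\ \|v\|=1,\ 0<t\le1). \tag{8}$$

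Next, $R(v_1+v_2)=R(v_1)+R(v_2)$ when $v_1\wedge v_2=0$. The inequality $\ge$ follows by testing at $y_1\vee y_2$, since $\varrho(y_1\vee y_2)\le\varrho(y_1)+\varrho(y_2)$. For the reverse, let $y\ge0$ and $\varepsilon>0$. By disjointness, $y=y'+y''$ with $y',y''\ge0$ and $v_1(y'')+v_2(y')<\varepsilon$. On $F=\{y'\ge y''\}$ we have $y\le2y'$, and off $F$ we have $y\le2y''$. Hence
$$(v_1+v_2)(y)\le v_1(y1_F)+v_2(y1_{\Omega\setminus F})+2\varepsilon.$$
Subtracting $\varrho(y)=\varrho(y1_F)+\varrho(y1_{\Omega\setminus F})$ gives the inequality $\le$.

Now let $(v_n)$ be a disjoint sequence of unit vectors in $Y'_+$. Fix $k\ge1$, and put $t=2^{-k-2}$. Choose $q>1$ with $t^q>t/2$, and then an integer $J\ge1$ with $c_qt^{qJ}>(t/2)^J$. For each $n$ there is $j_n\in\{0,\dots,J-1\}$ such that
$$R(t^{j_n+1}v_n)\ge(t/2)\,R(t^{j_n}v_n).$$
Indeed, otherwise $R(t^Jv_n)\le(t/2)^J$, which contradicts (8).

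The numbers $R(t^{j_n}v_n)$ lie in $[c_qt^{qJ},1]$. By additivity, some finite sum $w_k=\sum_{n=k}^lt^{j_n}v_n$ therefore satisfies
$$1\le R(w_k)\le2,\qquad R(tw_k)\ge t/2.$$
In particular $\|w_k\|\le3$. Choose $y_k\ge0$ with $tw_k(y_k)-\varrho(y_k)\ge t/4$. Then $w_k(y_k)\ge\frac14$. Also
$$\varrho(y_k)\le tw_k(y_k)\le t\big(2+\varrho(y_k)\big),$$
so that $\varrho(y_k)\le4t=2^{-k}$.

The pointwise supremum $y=\sup_ky_k$ has $\varrho(y)\le\sum_k\varrho(y_k)\le1$, and so belongs to $Y$. Since $w_k(y)\ge\frac14$ for all $k$, the sequence $(v_n)$ is not evanescent. Thus Theorem 4(d) holds.

*Necessity.* Return to the norm defined by $\Phi$. Suppose that (7) fails for some $p>1$, and put $q=p/(p-1)$. We first show that
$$\inf\{(s/\sigma)^q\,\Psi(\sigma)/\Psi(s):\sigma\le s,\ \ \sigma,s\in I\}=0. \tag{9}$$
If not, then $\Psi(s)/\Psi(\sigma)\le C(s/\sigma)^q$ for $\sigma\le s$ in $I$. With a different constant, the same holds in $\Psi^{-1}(\Phi(I))$, which differs from $I$ only in the position of an endpoint in $(0,\infty)$. For $\sigma\le s$ in $I$, put $r_1=\Phi(\sigma)$ and $r_2=\Phi(s)$. Then
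$$\frac{r_2}{r_1}\le C\Big(\frac{\Psi^{-1}(r_2)}{\Psi^{-1}(r_1)}\Big)^q\le C\Big(\frac{2r_2\sigma}{r_1s}\Big)^q.$$
This rearranges to (7) for the exponent $p$, a contradiction.

Put $\eta_n=2^{-n-1}\min\{1,\Psi(1)\}$. By (9), choose $\sigma_n\le s_n$ in $I$ with $(s_n/\sigma_n)^q\Psi(\sigma_n)/\Psi(s_n)\le\eta_n$. Let $J_n$ be the largest integer with $2^{-J_n}s_n\ge\sigma_n$, and set $m_{nj}=2^{jq}/\Psi(s_n)$ for $0\le j\le J_n$. Summing the geometric series gives
$$\Psi(\sigma_n)\sum_jm_{nj}\le2\eta_n. \tag{10}$$
There are pairwise disjoint sets $E_{nj}\subset\Omega$ with $m_{nj}\le\mu(E_{nj})\le C_0m_{nj}$, where $C_0=1+\Psi(1)$. For $\mathbb N$, round $m_{nj}\ge1/\Psi(1)$ up to an integer. For $[0,1]$, (10) and $\sigma_n\ge1$ give $\sum_{n,j}m_{nj}\le1$. For $\mathbb R^m$ there is no restriction.

Define
$$z_n=\sum_j2^{-j}s_n1_{E_{nj}},\qquad F_n(c)=\int\Psi(cz_n)\,d\mu.$$
Then $F_n(1)\ge1$. For $0\le c\le1$ and $t=2^{-l}$, with $l$ a positive integer,
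$$F_n(tc)\le C_0\sum_jm_{nj}\Psi(2^{-j-l}cs_n)\le C_0\big(t^qF_n(c)+2\eta_n\big). \tag{11}$$
Here the terms with $j+l\le J_n$ are estimated using $m_{nj}=t^qm_{n,j+l}$. In the remaining terms the argument of $\Psi$ is less than $\sigma_n$, and (10) applies.

Regard the $z_n$ as positive functionals on $Y$. Let $w=\sum_{n\ge k}c_nz_n$ be a finite nonnegative combination of norm at most $1$. Then $\sum F_n(c_n)=\int\Psi(w)\,d\mu\le1$, so each $c_n\le1$. For $\|y\|\le1$, Young's inequality and (11) give
$$t\,|w(y)|\le C_0t^q+2C_0\sum_{n\ge k}\eta_n+\int_{\Omega_k}\Phi(|y|)\,d\mu,\qquad\Omega_k=\bigcup_{n\ge k}\bigcup_jE_{nj}.$$
The sets $\Omega_k$ decrease to the empty set. So, for the normalized sequence $(z_n)$, we have $\limsup_k\omega_k(y)\le C_0t^{q-1}$. Letting $t\to0$ shows that this sequence is evanescent. Hence the Cantor property fails.

*The last assertion.* Let $\Omega$ be $\mathbb N$ or $\mathbb R^m$, and let $v_n$ be integration over the $n$th of a sequence of disjoint points or disjoint unit cubes $\Delta_n$. These positive functionals have a common nonzero norm. For $\|y\|\le1$, Jensen's inequality gives
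$$\Phi(|v_n(y)|)\le\int_{\Delta_n}\Phi(|y|)\,d\mu\to0.$$
So $(v_n)$ is weak\* null. ∎

**REMARKS.** The function $\Phi(s)=e^{s-1/s}$ is an N-function. It satisfies (7) in all three cases, since $s\Phi'(s)/\Phi(s)=s+1/s$ tends to infinity at both ends of $(0,\infty)$. On $\mathbb N$ it gives the space described in the Introduction. Its positive cones on $\mathbb N$ and on $\mathbb R^m$ thus satisfy the Fritz John rule of Theorem 1. They are not sequentially normally compact, and so are neither compactly epi-Lipschitzian nor have a representable dual cone.

On $[0,1]$, the function $e^s-1-s$ also satisfies (7). The functions $s^p$, $1<p<\infty$, fail (7) in every case. Craven's counterexample in $\ell^2$ is therefore an instance of a phenomenon which occurs, among these Orlicz spaces, exactly when the lower index is finite.
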